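# The Logarithmic Price of Hidden Restarts for Natural Policy Gradient and Policy Optimization with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondal and Aggarwal (2024) removed the last logarithmic factor from the sample complexity of the natural policy gradient (NPG) method. Their sampler restarts the Markov Decision Process at times known to the learner. We ask what happens when the restarts take place but are not announced. We prove that the minimax mean squared error of estimating the natural gradient from $N$ steps rises from $\mathcal O(1/N)$ to $\Theta(\log N/N)$, however the learner chooses its actions. Requiring a bias of at most $e^{-k}$, where $\frac12\log N\le k\le N^{1/3}$, makes it $\Theta(k/N)$. We find the leading constant up to a universal factor, and exactly for on-policy learners when the long-run reward variance is at most $1/4$. Optimization is affected too. Finding an $\epsilon$-optimal member of a compact $d$-parameter class takes $\mathcal O(\epsilon^{-2})$ steps with announced restarts and $\Theta(\epsilon^{-2}\log^{d/2}(1/\epsilon))$ steps with hidden ones.

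## 1 Introduction

Policy gradient methods are attractive for large Markov Decision Processes (MDPs) because their guarantees need not depend on the number of states. For discounted problems, the usual sampler draws a state from the initial distribution $\rho$ and follows the policy for a geometric time. Using $N$ steps of such a sampler in expectation, Mondal and Aggarwal (2024, Lemmas 6 and 7) estimate the natural gradient with mean squared error (MSE) $\mathcal O(1/N)$ and bias $e^{-\Omega(N)}$. These two bounds yield their logarithm-free sample complexity.

Now suppose that the environment restarts itself with probability $1-\gamma$ at each step and does not say when. The objective, occupancy measure, Fisher matrix and natural gradient all stay the same. Only the episode boundaries are missing. Every continuing task with a one-step Doeblin minorization has this form. The available bounds for continuing tasks carry logarithmic factors (Table 1), which raises the following question.

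> **Can the logarithm-free rates be retained without seeing the restarts? If not, how much is lost?**

| Task | Restarts | Rate | Reference |
|---|---|---|---|
| Natural gradient | Controlled | MSE $\mathcal O(1/N)$, bias $e^{-\Omega(N)}$ | Mondal and Aggarwal (2024) |
| Natural gradient | Hidden | MSE $\Theta(\log N/N)$ | **Theorem 1** |
| Natural gradient with bias $e^{-k}$ | Hidden | MSE $\Theta(k/N)$ | **Theorem 1** |
| Optimum, up to an error floor | Controlled | $\mathcal O(\epsilon^{-2})$ | Mondal and Aggarwal (2024) |
| Optimum, up to an error floor | Not used | $\tilde{\mathcal O}(\epsilon^{-2})$ | Ganesh et al. (2025) |
| Optimum, up to an error floor | Not used | $\mathcal O(\epsilon^{-2}\log^4\frac1\epsilon)$ | Naskar et al. (2026) |
| Best policy in the class | Announced | $\mathcal O(\epsilon^{-2})$ | **Theorem 2** |
| Best policy in the class | Hidden | $\Theta(\epsilon^{-2}\log^{d/2}\frac1\epsilon)$ | **Theorem 2** |

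*Table 1: Rates that are uniform in the size of the state space. The rows with an error floor rely on differing approximation assumptions. Our results use none.*

### 1.1 Our Contributions and Challenges

The answer to the first question is negative, and we quantify the loss.

- We determine the optimal trade-off between bias and MSE for the natural gradient. In particular, exponentially small bias rules out vanishing MSE.
- We show that adaptive exploration cannot remove the logarithm. In the regime where our on-policy constant is exact, exploration saves at most a factor of $\pi/2$.
- We prove matching bounds for optimization, in which each policy parameter costs a factor of $\sqrt{\log(1/\epsilon)}$.

The lower bounds must hold in a fully observed, geometrically mixing MDP, where the value of any fixed policy can be estimated with MSE $\mathcal O(1/N)$. We let the mean reward depend, by about $N^{-1/2}$, on the last $T$ actions. The state remembers these actions only with probability $\gamma^T$, so we amplify the dependence by $\gamma^{-T}$ on that event. This is possible until $T\approx\log N/(2\log(1/\gamma))$.

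A learner who saw the restarts would find the amplified signal in long episodes. Our learner sees only its average. If the dependence is through a majority vote, no action sequence produces a signal larger than $N^{-1/2}$, yet the gradient moves by $\sqrt{T/N}$.

### 1.2 Related Works

- **NPG on One Trajectory:** Ganesh et al. (2025) handle Markovian data with multilevel Monte Carlo. Naskar et al. (2026) obtain the explicit rate in Table 1 for an exploratory variant of NPG. They also show that Fisher non-degeneracy and a transfer error bound, if imposed at every parameter, place every policy within the error floor. For this reason we compare with the best policy in the class.

- **Gradient Estimation without Regeneration:** Truncated and discounted score traces are classical (Cao and Wan, 1998; Baxter and Bartlett, 2001), and we do not claim our estimator as new. Baxter and Bartlett describe the bias–variance trade-off of these estimators and ask whether there is a theory of optimal filtering for them. Theorem 1 gives a minimax answer over all estimators. The rate $\log N/N$ has an analogue in spectral density estimation with geometrically decaying covariances (Efromovich, 1998).

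- **Latent Memory:** The closest lower bounds we know are those of Hu and Wager (2023). They establish slower-than-parametric rates for off-policy evaluation in partially observed MDPs, and use windowed importance weights, which we borrow. Their behavior policy is fixed and differs from the target, while our learner acts freely. Concealing a latent state behind random names is a known device (Sekhari et al., 2021). Derumigny and Schmidt-Hieber (2023) develop change-of-measure bounds for bias–variance trade-offs in general.

## 2 Problem Formulation

Let $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ be a finite MDP with rewards in $[0,1]$. Write $\tau=1/(1-\gamma)$ and $\ell=\log(1/\gamma)$. The policy $\pi_\theta$ is positive and continuously differentiable in $\theta\in\mathbb R^d$. Let $J(\theta)$ be its discounted value from $\rho$, and $\nu$ its normalized discounted state-action occupancy. The score, Fisher matrix and natural gradient are

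$$\psi(s,a)=\nabla_\theta\log\pi_\theta(a|s),\qquad F=\mathbf E_\nu[\psi\psi^{\mathrm T}],\qquad \omega^*=F^{-1}\nabla J(\theta).$$

The learner interacts for $N$ steps with the kernel

$$\tilde P(\cdot|s,a)=\gamma P(\cdot|s,a)+(1-\gamma)\rho,$$

starting from $\rho$. A transition drawn from the second component is a *restart*. The learner knows $\mathcal S,\mathcal A,r,\gamma$ and the policy class, but not $P$ or $\rho$. It observes every state.

Restarts are *announced* if the learner is told when they occur, and *hidden* otherwise. A learner is *on-policy* if it always draws its actions from $\pi_\theta$. A general learner may use any history-dependent randomized rule. The bias of an estimate $\hat\omega$ is $\|\mathbf E\hat\omega-\omega^*\|$, and its MSE is $\mathbf E\|\hat\omega-\omega^*\|^2$.

Let $M$ be the kernel of $x_t=(s_t,a_t)$ under $\tilde P$ and $\pi_\theta$. Put $r_t=r(x_t)$, $\psi_t=\psi(x_t)$, $\bar r=\mathbf E_\nu r$ and $\tilde r=r-\bar r$. In the stationary chain, the long-run variance of the reward is

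$$\sigma^2=\operatorname{Var}(r_0)+2\sum_{l\ge1}\operatorname{Cov}(r_0,r_l).$$

We write $\|Y\|_p=(\mathbf E\|Y\|^p)^{1/p}$. Constants $C,c$ and asymptotic notation may depend on fixed parameters such as $d$, $\gamma$, $p$ and the bounds $G,\mu_F$ below. They never depend on the size of the MDP.

## 3 Algorithm

The estimator combines a rectangular score trace with a tail-averaged inner loop. As in Mondal and Aggarwal (2024), the mean of the inner loop follows a noiseless recursion.

**Algorithm 1.** The inputs are $N$ and a bias exponent $k\in[\frac12\log N,N^{1/3}]$. Set

$$T=\lceil(k+\sqrt k)/\ell\rceil,\qquad H=\lceil2G^2k/\mu_F\rceil,\qquad m=\lfloor N/k^{3/2}\rfloor.$$

Follow $\pi_\theta$ and record $2H+2$ blocks, discarding $3T$ steps before each block.

1. *Baseline.* Let $\hat r$ be the average reward in a block of length $Hm$.
2. *Gradient.* On a block $x_{1-T},\dots,x_n$, with $n$ as large as the budget permits, compute
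$$z_t=\sum_{l=0}^{T-1}\psi_{t-l},\qquad \hat g=\frac\tau n\sum_{t=1}^n z_t(r_t-\hat r).$$
3. *Inner loop.* Set $\omega_0=0$. For $i=1,\dots,2H$, let $\hat F_i$ be the average of $\psi\psi^{\mathrm T}$ in a new block of length $m$, and set
$$\omega_i=\omega_{i-1}-G^{-2}(\hat F_i\omega_{i-1}-\hat g).$$
4. *Output.* Return $\hat\omega=H^{-1}\sum_{i=H+1}^{2H}\omega_i$.

Here $N-n=\mathcal O(N/\sqrt k+k^2)=o(N)$.

## 4 Sample Complexity Analysis

**Assumption 1.** $\|\psi(s,a)\|\le G$ for all $(s,a)$.

**Assumption 2.** $F\succcurlyeq\mu_FI$, where $\mu_F>0$.

For estimation, these are required only at the given $\theta$. Taking traces shows that they force $d\mu_F\le G^2$, which we assume throughout. The next lemma collects standard facts about the restart chain.

**Lemma 1.** *The law $\nu$ is stationary for $M$, and $\|M^l(x,\cdot)-\nu\|_{\mathrm{TV}}\le\gamma^l$. In the stationary chain,*

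$$J=\tau\bar r,\qquad \nabla J=\tau\sum_{l\ge0}\mathbf E[\psi_0r_l],\qquad \sigma^2\le v_{\max}\triangleq\frac{1+\gamma}{4(1-\gamma)}.$$

*Proof.* Stationarity is the flow equation for the occupancy measure. Let $P^\pi$ be the state-action kernel without restarts. By induction, $M^lf=\gamma^l(P^\pi)^lf+\text{constant}$. Thus $M^l$ contracts oscillations by $\gamma^l$, which gives the total variation bound and $\operatorname{Cov}(r_0,r_l)\le\gamma^l/4$.

The formula for $J$ follows from the definition of $\nu$. Since $\mathbf E_\nu\psi=0$, we have $\sum_l\mathbf E[\psi_0r_l]=\mathbf E_\nu[\psi Q^{\pi_\theta}]$. The policy gradient theorem finishes the proof. ∎

Consequently, if $Y$ depends on times up to $t$ and $Y'$ on times from $t+l$ onward, then

$$|\operatorname{Cov}(Y,Y')|\le2\gamma^l\|Y\|_\infty\|Y'\|_\infty.\tag{1}$$

### 4.1 Upper Bound Analysis

Overlapping windows of length $T$ could inflate a variance by a factor of $T$. This does not happen when a slowly varying weight multiplies a centered reward.

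**Lemma 2.** *In the stationary chain, let $z_t$ be any fixed function of $(x_{t-T+1},\dots,x_t)$. For $n\ge T$ and $p\ge2$,*

$$\Big\|\sum_{t=1}^n\big(z_t\tilde r_t-\mathbf E[z_t\tilde r_t]\big)\Big\|_p\le C\sqrt n\,\big(\|z_0\|_p+\sqrt T\,\|z_1-z_0\|_p\big).$$

For the score trace we can identify the leading constant. In the next two lemmas, Assumptions 1 and 2 hold, and the blocks of Algorithm 1 are replaced by independent stationary blocks.

**Lemma 3.** *We have $\|\mathbf E\hat g-\nabla J\|\le C\gamma^T$ and*

$$\|F^{-1}(\hat g-\mathbf E\hat g)\|_2\le\tau\sigma\sqrt{\frac{T\operatorname{tr}F^{-1}}n}+\frac C{\sqrt n}\Big(1+\frac T{\sqrt{Hm}}\Big).$$

**Lemma 4.** *For sufficiently large $m$,*

$$\|\mathbf E[\hat\omega|\hat g]-F^{-1}\hat g\|\le Ce^{-2k}\|\hat g\|,\qquad \|\hat\omega-\mathbf E[\hat\omega|\hat g]\|_2\le\frac{C\|\hat g\|_2}{\sqrt{Hm}}.$$

Inverting the Fisher matrix therefore contributes only a lower-order term.

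### 4.2 Lower Bound Analysis

We construct an MDP whose rewards carry an arbitrary small function of the last $T$ actions. Take $\mathcal A=\{\pm1\}^d$ and the state-independent policies

$$\pi_\theta(a)\propto\exp(b\langle\theta,a\rangle).\tag{2}$$

Fix $\alpha\in(0,\frac12]$, $\beta\in[0,\gamma)$, $\zeta\in(0,1]$ and a function $g:\mathcal A^T\to\mathbb R$. A state has three parts:

- a bit $y\in\{\pm1\}$, which determines the reward $\frac12+\alpha y$;
- a *memory* of the earlier pairs $(y_j,a_j)$ since the last restart, truncated to the latest $T$;
- a *label*, drawn uniformly from $\{1,\dots,I\}$ and independently at each step.

Under $\rho$, the bit is uniform and the memory is empty. Under $P$, the current pair is appended to the memory, and the next bit equals $y'$ with probability

$$\frac{\gamma+\beta y_ty'+f_ty'}{2\gamma}.\tag{3}$$

To define $f_t$, put

$$w(e)=\frac{\gamma+\beta e}{1+\beta e},\qquad \Pi_t=\prod_{j=t-T}^{t-1}w(y_jy_{j+1}),\qquad \chi_t=\mathbf 1\{\Pi_t\ge\zeta\},$$

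and $g_t=g(a_{t-T},\dots,a_{t-1})$. Set $f_t=g_t\chi_t/\Pi_t$ if the memory is full, and $f_t=0$ otherwise. This is a function of the state. When $g=0$, the product $\Pi_t$ is the probability that the memory is full, given the bits.

We require

$$\delta\triangleq\frac{\|g\|_\infty}{\zeta(\gamma-\beta)}\le\frac1{2T},$$

which makes (3) a probability. Finally, the pairs (memory, label) are given names by an arbitrary bijection onto $\{1,2,\dots\}$ up to their number. The learner observes the bit and the name, which together are the full state. Neither $I$ nor the naming affects $J$, $\omega^*$ or $\sigma^2$.

**Lemma 5.** *Fix $N$, $T$ and a family of these MDPs. Suppose a learner has MSE at most $V<\infty$ on the family, for every $I$ and every naming. Then some learner that sees only bits and actions has MSE at most $(1+1/N)V$. If the first has bias at most $e^{-k}$, the second has bias at most $2e^{-k}$. If the first is on-policy, so is the second. For optimization, a success probability of $2/3$ likewise becomes at least $0.6$.*

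We call a learner that sees only bits and actions *reduced*.

**Lemma 6.** *(a) For any reduced learner, the conditional mean of $y_{t+1}$ given its history is $\beta y_t$ for $t<T$. For $t\ge T$ it is*

$$\beta y_t+g_t\chi_t\,(1+\mathcal O(T\delta)).$$

*(b) Let $q$ be the probability that $\chi_t=1$ when $g=0$. Let $a_1,\dots,a_T$ be i.i.d. from $\pi_\theta$, and put $\Psi=\sum_j\psi(a_j)$. Then*

$$J(\theta)=\frac\tau2+\frac{\tau\alpha q}{1-\beta}\mathbf E_\theta[g]+\mathcal O(T\delta\|g\|_\infty),$$

$$\nabla J(\theta)=\frac{\tau\alpha q}{1-\beta}\mathbf E_\theta[g\Psi]+\mathcal O(T^2\delta\|g\|_\infty).$$

### 4.3 Final Result

For $0<v\le v_{\max}$, let $\mathcal C(v)$ consist of all finite MDPs and policies with the given $d,\gamma,G,\mu_F$ that satisfy Assumptions 1 and 2 and $\sigma^2\le v$. By Lemma 1, the last condition is automatic when $v=v_{\max}$. Define

$$C_v=\frac{v\,d}{\mu_F(1-\gamma)^2\log(1/\gamma)},\qquad \kappa_v=\begin{cases}1,&v\le1/4,\\1/4,&v>1/4.\end{cases}$$

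Let $c_d=(\mathbf E\|\mathcal N(0,I_d)\|)^2/d$. Comparison with the $\ell_1$ norm gives $c_d\ge2/\pi$, and the Gaussian Poincaré inequality gives $c_d\ge1-1/d$.

**Theorem 1.** *Let restarts be hidden, and let $N\to\infty$.*

*(a) Uniformly over $\mathcal C(v)$, the initial state and $k\in[\frac12\log N,N^{1/3}]$, Algorithm 1 has bias at most $e^{-k}$ for large $N$, and*

$$\mathrm{MSE}\le\Big(\frac{\tau^2\sigma^2\operatorname{tr}F^{-1}}{\ell}+o(1)\Big)\frac kN\le(C_v+o(1))\frac kN.$$

*(b) Every on-policy learner has worst-case MSE on $\mathcal C(v)$ at least*

$$(\kappa_vC_v-o(1))\frac{\log N}{2N}.$$

*If its bias is at most $e^{-k}$ throughout $\mathcal C(v)$, where $k=k_N\ge\frac12\log N$, its worst-case MSE is at least $(\kappa_vC_v-o(1))k/N$.*

*(c) Both bounds in (b) hold for arbitrary learners with $\kappa_v$ replaced by $c_d\kappa_v$.*

For $\gamma\ge1/2$ and large $N$, the minimax MSE under Assumptions 1 and 2 alone is therefore

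$$\frac{d\,\log N}{\mu_F(1-\gamma)^4N}$$

up to universal constants. Taking $k$ proportional to $N$ shows that the two inner-loop guarantees of Mondal and Aggarwal (2024) cannot even be weakened to exponentially small bias together with vanishing MSE.

For optimization, let $\Theta=[-1,1]^d$ and let Assumption 1 hold throughout $\Theta$. A learner *succeeds* if it returns $\hat\theta\in\Theta$ with $J(\hat\theta)\ge\max_\Theta J-\epsilon$.

**Theorem 2.** *Fix $d$, $G$ and $\gamma$, and let $\epsilon$ be sufficiently small. For success with probability at least $2/3$ in every finite MDP:*

*(a) $\mathcal O(\epsilon^{-2})$ steps suffice with announced restarts.*

*(b) $\mathcal O(\epsilon^{-2}\log^{d/2}(1/\epsilon))$ steps suffice with hidden restarts.*

*(c) $\Omega(\epsilon^{-2}\log^{d/2}(1/\epsilon))$ steps are necessary with hidden restarts. This holds for arbitrary learners and for one fixed smooth policy class that is Fisher non-degenerate on $\Theta$.*

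Three remarks clarify the scope. First, the hard state spaces grow with $N$, so the lower bounds concern guarantees that are uniform in the number of states.

Second, the constants in Theorem 2 may grow exponentially or faster in $d$. We do not claim that its hard instances have small transfer error.

Third, Algorithm 1 with $k=\log N$ has bias at most $1/N$ and MSE $\mathcal O(\log N/N)$. Substituting these bounds into Corollary 1 of Mondal and Aggarwal (2024) recovers their guarantee with $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ steps and hidden restarts. The caveat in Section 1.2 about its error floor still applies.

## 5 Conclusion

Knowing where episodes begin has a measurable statistical value. Without that knowledge, the natural gradient cannot be estimated at the parametric rate, and optimization over $d$ parameters costs an extra factor of $\log^{d/2}(1/\epsilon)$. The exact estimation constants for $v>1/4$ and for exploring learners remain open. So does the optimal logarithmic factor for optimization under non-trivial compatibility assumptions.

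## A Proof of Lemma 2

Let $U=\sum_{l\ge0}M^l\tilde r$, so that $|U|\le\tau$ and $\tilde r=U-MU$. The variables $D_t=U(x_t)-MU(x_{t-1})$ are bounded martingale differences. The difference between $\sum_tD_t$ and $\sum_t\tilde r_t$ is bounded, so $\mathbf ED_t^2=\sigma^2$. Summation by parts gives

$$\sum_{t=1}^nz_t\tilde r_t=\sum_{t=1}^nz_{t-1}D_t+\sum_{t=1}^nY_t+z_0MU(x_0)-z_nMU(x_n),\tag{4}$$

where $Y_t=(z_t-z_{t-1})U(x_t)$.

By the Burkholder and Minkowski inequalities, martingale differences $X_i$ satisfy $\|\sum_iX_i\|_p\le C(\sum_i\|X_i\|_p^2)^{1/2}$. Hence the first sum and the boundary terms have norm at most $C\sqrt n\|z_0\|_p$.

The operator $M^l-\nu$ has norm at most $2$ on $L^1(\nu)$ and at most $2\gamma^l$ on $L^\infty(\nu)$. By Riesz–Thorin interpolation, its norm on $L^p(\nu)$ is at most $2\gamma^{l/2}$. With $\mathcal F_t$ the natural filtration, write

$$Y_t-\mathbf EY_t=\sum_{i\ge0}\big(\mathbf E[Y_t|\mathcal F_{t-iT}]-\mathbf E[Y_t|\mathcal F_{t-(i+1)T}]\big).$$

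Since $Y_t$ depends only on $x_{t-T},\dots,x_t$, the $i$th term has norm at most $C\gamma^{(i-1)_+T/2}\|Y_1\|_p$. For fixed $i$ and a fixed residue of $t$ modulo $T$, these terms are martingale differences, and there are at most $2n/T$ of them. Summing over the residues and over $i$ gives

$$\Big\|\sum_t(Y_t-\mathbf EY_t)\Big\|_p\le C\sqrt{nT}\,\|Y_1\|_p\le C\sqrt{nT}\,\|z_1-z_0\|_p.\qquad∎$$

## B Proofs of Lemmas 3 and 4

**Lemma 3.** The baseline is independent of $z_t$, and $\mathbf Ez_t=0$. Thus $\mathbf E\hat g=\tau\sum_{l<T}\mathbf E[\psi_0r_l]$, and the bias bound follows from Lemma 1 and (1). For the variance, we bound the terms of (4).

*The martingale term.* The scores are martingale differences, so $\mathbf E\|F^{-1}z_{-1}\|^2=T\operatorname{tr}F^{-1}$. For $l\ge l'\ge1$, consider

$$\mathbf E\big[\langle F^{-1}\psi_{-l},F^{-1}\psi_{-l'}\rangle(D_0^2-\sigma^2)\big].$$

By (1), this is $\mathcal O(\gamma^{l'})$ because $D_0^2-\sigma^2$ is centered. It is also $\mathcal O(\gamma^{l-l'})$ because $\psi_{-l}$ is centered. It is therefore $\mathcal O(\gamma^{l/2})$, which is summable over all pairs. Hence

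$$\mathbf E\Big\|F^{-1}\sum_tz_{t-1}D_t\Big\|^2=n\big(T\sigma^2\operatorname{tr}F^{-1}+\mathcal O(1)\big).$$

*The remaining terms.* Here $Y_t=\psi_tU(x_t)-\psi_{t-T}U(x_t)$. By (1), the sum of the first parts has variance $\mathcal O(n)$.

Each second part has mean $\mathcal O(\gamma^T)$. Consider two of them at lag $j$. If $j\le T$, the earliest factor $\psi_{t-T}$ is centered and precedes the other three factors by at least $j$ steps, so the covariance is $\mathcal O(\gamma^j)$. If $j>T$, the covariance is $\mathcal O(\gamma^{j-T})$. Their sum thus also has variance $\mathcal O(n)$. The boundary terms have norm $\mathcal O(\sqrt T)=\mathcal O(\sqrt n)$.

*The baseline.* Using $\hat r$ in place of $\bar r$ adds $\tau(\bar r-\hat r)n^{-1}\sum_tz_t$. Its two random factors are independent, with $\|\bar r-\hat r\|_2\le C/\sqrt{Hm}$ and $\|\sum_tz_t\|_2\le GT\sqrt n$. The triangle inequality completes the proof. ∎

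**Lemma 4.** Condition on $\hat g$. Put $e_i=\omega_i-F^{-1}\hat g$ and $\Gamma=I_d-F/G^2$, so that $\|\Gamma\|\le1-\mu_F/G^2$. Then

$$e_i=\Gamma e_{i-1}+\xi_i,\qquad \xi_i=G^{-2}(F-\hat F_i)\omega_{i-1}.$$

The $\xi_i$ are martingale differences, so $\mathbf Ee_i=\Gamma^ie_0$. Since $\|\Gamma\|^H\le e^{-2k}$, the first claim follows.

By (1), $\mathbf E\|\xi_i\|^2\le(C/m)(\mathbf E\|e_{i-1}\|^2+\|\hat g\|^2)$. For large $m$, the recursion for $\mathbf E\|e_i\|^2$ is therefore a contraction. This gives $\mathbf E\|e_i\|^2\le C\|\hat g\|^2$ and $\mathbf E\|\xi_i\|^2\le C\|\hat g\|^2/m$.

The tail average minus its mean is a sum of the $2H$ terms $\xi_i$, each multiplied by a deterministic matrix of norm at most $G^2/(\mu_FH)$. Orthogonality gives the second claim. ∎

## C Proofs of Lemmas 5 and 6

**Lemma 5.** Choose the naming uniformly at random. Averaging over namings preserves all the stated guarantees. Let $E$ be the event that all labels in the run are distinct, so that $\Pr(E^c)\le(N+1)^2/I$.

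Condition on any distinct labels and reveal the naming only as needed. Each visited pair (memory, label) is new, so its name is uniform among the unused names, whatever the past. The names can therefore be drawn in advance, independently of the randomness that drives the bits and restarts. A reduced learner can draw them itself and reproduce exactly the law of the output given $E$.

This learner has MSE at most $V/\Pr(E)$. By Cauchy–Schwarz, its bias is at most $(e^{-k}+\sqrt{V\Pr(E^c)})/\Pr(E)$. Its success probability falls by at most $\Pr(E^c)$. Take $I$ sufficiently large. ∎

**Lemma 6.** Given the state, the event (restart, next bit $y'$) has probability $(1-\gamma)/2$. The event (no restart, next bit $y'$) has probability $(\gamma+\beta y_ty'+f_ty')/2$. Both are within a factor $1\pm\delta$ of their values when $g=0$. The action probabilities depend only on the observed history. We obtain the following comparison.

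> $(*)$ Given the complete past up to the state at time $t-T$, the joint law of the next $T$ actions, bits and restart indicators has density in $[(1-\delta)^T,(1+\delta)^T]$ with respect to its law when $g=0$.

When $g=0$, the probability of no restart in these steps, given the bits and actions, is $\Pi_t$. By $(*)$ and Bayes' rule, the memory is full with posterior probability $\Pi_t(1+\mathcal O(T\delta))$. Since $\mathbf E[y_{t+1}|x_t]=\beta y_t+f_t$, and the memory cannot be full before time $T$, part (a) follows.

For (b), stationarity gives $\mathbf Ey_t=\mathbf Ef_t/(1-\beta)$. Therefore

$$J=\frac\tau2+\frac{\tau\alpha}{1-\beta}\mathbf Ef_t.$$

Under the reference law in $(*)$, the actions are independent of the bits and restarts, and the products $y_jy_{j+1}$ are i.i.d. Evaluating the same function $f_t$ under that law gives

$$\mathbf E_{\rm ref}f_t=q\,\mathbf E_\theta g,\qquad \mathbf E_{\rm ref}[f_t\Psi]=q\,\mathbf E_\theta[g\Psi],\qquad \mathbf E_{\rm ref}|f_t|\le\|g\|_\infty,\tag{5}$$

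where $\Psi=\sum_{j=t-T}^{t-1}\psi_j$. Together with $(*)$, this proves the formula for $J$.

A stationary state is the endpoint of a $P$-trajectory of geometric length started from $\rho$. Differentiating its law shows that $\nabla\mathbf Ef_t$ is the expectation of $f_t$ times the sum of the scores since the last restart. Hence

$$\nabla\mathbf Ef_t=\mathbf E[f_t(\Psi+\Psi')],$$

where $\Psi'$ sums the scores before time $t-T$ in the episode running at that time. The variable $\Psi'$ is determined by the past in $(*)$, has mean zero, and satisfies $\mathbf E\|\Psi'\|\le C$. Also $\|\Psi\|\le CT$. Applying $(*)$ and (5) gives $\nabla\mathbf Ef_t=q\mathbf E_\theta[g\Psi]+\mathcal O(T^2\delta\|g\|_\infty)$. ∎

## D Proof of Theorem 1

**Part (a).** By Lemma 1, the joint law of the blocks is within total variation $(2H+2)\gamma^{3T}=\mathcal O(ke^{-3k})$ of independent stationary blocks. Since $\|I_d-\hat F_i/G^2\|\le1$, we always have $\|\hat\omega\|\le CHT=\mathcal O(k^2)$. Passing to independent blocks therefore changes the bias and the MSE by $o(e^{-2k})$.

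For independent blocks, $\gamma^T\le e^{-k-\sqrt k}$, $Hm\asymp N/\sqrt k$ and $T=o(\sqrt{Hm})$. Lemmas 3 and 4 then give $\|\hat g\|_2\le C$, a bias of $o(e^{-k})$, and

$$\|\hat\omega-\omega^*\|_2\le\tau\sigma\sqrt{T\operatorname{tr}F^{-1}/n}+Ck^{1/4}N^{-1/2}.$$

Now use $T\sim k/\ell$, $n\sim N$ and $\operatorname{tr}F^{-1}\le d/\mu_F$.

**Parts (b) and (c).** Take $b=\sqrt{\mu_F}$ and $\theta=0$ in (2). Then $F=\mu_FI_d$ and $\|\psi\|^2=d\mu_F\le G^2$. Fix a small $\iota>0$, and fix $\alpha,\beta$ with

$$\sigma_0^2\triangleq\alpha^2\frac{1+\beta}{1-\beta}<v.$$

Let $\lambda=-\mathbf E\log w(e)$, where $\Pr(e=\pm1)=(1\pm\beta)/2$. If there is no bias constraint, put $k=\frac12\log N$. Choose

$$\zeta=e^{-(1-\iota)k},\qquad T=\lfloor(1-2\iota)k/\lambda\rfloor,\qquad \eta=e^{-(1-\iota/2)k}.$$

The law of large numbers gives $q\to1$.

Let $Z=T^{-1/2}\sum_{j=1}^Ta_j$. For (b), take $u=Z/\sqrt d$. For (c), take $u=Z/\|Z\|$, with $u=0$ when $Z=0$. Write $u_t$ for its value on the learner's last $T$ actions. In both cases, $\mathbf E\|u_t\|^2\le1$ for the learners under consideration.

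Use $g=\langle h,u\rangle$ with $\|h\|\le\eta$. Then $\|g\|_\infty\le\sqrt T\|h\|$, and $T^j\delta\to0$ for every fixed $j$.

These MDPs belong to $\mathcal C(v)$ for large $N$. Indeed, $\mathbf E[y_{t+1}|x_t]=\beta y_t+\mathcal O(\delta)$, so the lag-$l$ reward covariance tends to $\alpha^2\beta^l$. The covariances are dominated by $\gamma^l$, so $\sigma^2\to\sigma_0^2$ uniformly in $h$.

By symmetry, $\mathbf E[Zu^{\mathrm T}]$ is a multiple of the identity under $\pi_0$. Lemma 6(b) gives

$$\omega^*=\Lambda h+o(\|h\|),\qquad \Lambda=\frac{\tau\alpha q\sqrt{T/\mu_F}}{(1-\beta)d}\,\mathbf E\langle Z,u\rangle\asymp\sqrt T.\tag{6}$$

By Lemma 5, it suffices to consider reduced learners. We show that their worst-case MSE $V$ satisfies

$$V\ge(1-o(1))\frac{\Lambda^2d^2(1-\beta^2)}N=(1-o(1))\frac{\tau^2\sigma_0^2T}{\mu_FN}\big(\mathbf E\langle Z,u\rangle\big)^2.\tag{7}$$

*Case 1: no bias constraint.* Take a smooth prior density on the unit ball with finite Fisher information, and rescale it to $\|h\|\le R/\sqrt N$, with $R$ fixed. Project the estimate onto the ball of radius $2\Lambda R/\sqrt N$. This ball contains all targets, so the loss does not increase, and it is now $\mathcal O(T/N)$.

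Consider the ideal model in which the conditional mean of $y_{t+1}$ is exactly $\beta y_t+\langle h,u_t\rangle\chi_t$ for $t\ge T$, and $\beta y_t$ earlier. By Lemma 6(a) and the chain rule, the KL divergence between the actual and ideal models is $\mathcal O(NT^2\delta^2\|g\|_\infty^2)=o(1)$. By Pinsker's inequality and (6), passing to the ideal model with target $\Lambda h$ changes the Bayes risk by $o(T/N)$.

The van Trees inequality (Gill and Levit, 1995) states that, for a smooth compactly supported prior density $p$ and a regular model with information matrix $\mathcal I(h)$,

$$\mathbf E\|\hat h-h\|^2\ge\frac{d^2}{\mathbf E\operatorname{tr}\mathcal I(h)+\int\|\nabla p\|^2/p}.$$

In the ideal model,

$$\operatorname{tr}\mathcal I(h)=\sum_{t\ge T}\mathbf E\frac{\chi_t\|u_t\|^2}{1-(\beta y_t+\langle h,u_t\rangle)^2}\le(1+o(1))\frac N{1-\beta^2}.$$

The prior term is a fixed multiple of $N/R^2$. Letting $N\to\infty$ and then $R\to\infty$ proves (7).

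*Case 2: a bias constraint with $\liminf k/\log N>\frac12$.* For small enough $\iota$, we have $NT^j\eta^2\to0$ for every fixed $j$. Compare $h=0$ with $h=\eta\mathbf e_i$, where $\mathbf e_i$ is the $i$th basis vector.

The likelihood ratio $L_t$ of the observed histories is a martingale under $h=0$. By Lemma 6(a), the conditional variance of $L_{t+1}/L_t$ is zero for $t<T$, and afterwards equals

$$v_t=(1+o(1))\frac{\eta^2u_{t,i}^2\chi_t}{1-\beta^2}\le\bar v\triangleq CT\eta^2.$$

Thus $\mathbf E_0(L_t-1)^2\le(1+\bar v)^N-1\le2N\bar v$, and so $\mathbf E_0|L_t^2-1|\le C\sqrt{N\bar v}$. The chi-squared divergence is consequently

$$X_i=\sum_t\mathbf E_0[L_t^2v_t]\le\sum_t\mathbf E_0v_t+C(N\bar v)^{3/2}.$$

Summing over $i$ gives $\sum_iX_i\le(1+o(1))N\eta^2/(1-\beta^2)$.

Since $e^{-k}=o(\eta)$, the bias constraint and (6) show that the two means of $\hat\omega_i$ differ by $(1-o(1))\Lambda\eta$. By Cauchy–Schwarz, the square of this difference is at most $X_i\operatorname{Var}_0\hat\omega_i$. This is the Hammersley–Chapman–Robbins argument. Summing over $i$ and using $\sum_iX_i^{-1}\ge d^2/\sum_iX_i$ proves (7).

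Every sequence $k_N\ge\frac12\log N$ has a subsequence on which either $k/\log N\to\frac12$ or Case 2 applies. The two cases therefore suffice.

*The constants.* In (b), $(\mathbf E\langle Z,u\rangle)^2=d$. In (c), it tends to $c_dd$ by the central limit theorem and uniform integrability. Letting $\iota\to0$, the coefficient of $k/N$ in (7) becomes $\tau^2\sigma_0^2d/(\mu_F\lambda)$, multiplied by $c_d$ in (c).

If $v\le1/4$, take $\beta=0$ and $\alpha^2\uparrow v$. Then $\lambda=\ell$, and the coefficient tends to $C_v$.

Otherwise, take $\beta=\gamma^2$ and $\sigma_0^2=v/2$. This is compatible with $\alpha\le1/2$ because $v_{\max}\le(1+\gamma^2)/(2(1-\gamma^2))$. Now $w(1)\ge\gamma$ and $w(-1)\ge\gamma/2$, so

$$\lambda\le\ell+\tfrac12(1-\gamma^2)\log2\le2\ell.$$

The coefficient is at least $C_v/4$. ∎

## E Proof of Theorem 2

Put $p=2d$. Morrey's inequality states that a continuously differentiable function $e$ on $[-1,1]^d$ satisfies $\sup|e|^p\le C\int(|e|^p+\|\nabla e\|^p)$. For a random function, it follows that

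$$\mathbf E\sup_h|e(h)|\le C\sup_h\big(\|e(h)\|_p+\|\nabla e(h)\|_p\big).\tag{8}$$

**Part (a).** We use mixture importance weights, as in Peshkin and Shelton (2002). At each restart, draw $\theta'$ uniformly from $\Theta$ and follow $\pi_{\theta'}$. The episode $x_0,\dots,x_L$ has $\Pr(L=l)=(1-\gamma)\gamma^l$. Put

$$\Phi_\theta=\prod_{t=0}^L\pi_\theta(a_t|s_t),\qquad W_\theta=\frac{\Phi_\theta}{2^{-d}\int_\Theta\Phi_{\vartheta}\,d\vartheta}.$$

Then $\mathbf E[\tau W_\theta r_L]=J(\theta)$. The function $\log\Phi_\theta$ is $G(L+1)$-Lipschitz. Restricting the integral to points within distance $1/(L+1)$ of $\theta$ gives

$$W_\theta+\|\nabla W_\theta\|\le C(L+1)^{d+1}.$$

All moments of $L$ are finite. By (8) and the martingale moment inequality in Appendix A, the average over $n$ episodes has expected uniform error at most $C/\sqrt n$. Take $n=C\epsilon^{-2}$ and maximize this average. Markov's inequality controls both the error and the total length of the episodes.

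**Part (b).** Let $T=\lceil2\log(1/\epsilon)/\ell\rceil$. Divide $\Theta$ into $K=\lceil\sqrt T\rceil^d$ equal cubes. We first estimate $J$ uniformly on one cube, and then select among the cubes.

*One cube.* Let $\theta^0$ be its center, and write $\theta=\theta^0+h/\lceil\sqrt T\rceil$ with $h\in[-1,1]^d$. Follow $\pi_{\theta^0}$ and discard $T$ steps. Up to total variation $\mathcal O(\epsilon^2)$, the subsequent data are stationary. For $n\ge T$, define

$$z_t(h)=\prod_{l=0}^{T-1}\frac{\pi_\theta(a_{t-l}|s_{t-l})}{\pi_{\theta^0}(a_{t-l}|s_{t-l})},\qquad \hat J(\theta)=\tau\Big[\hat r+\frac1n\sum_{t=1}^nz_t(r_t-\hat r)\Big],$$

where $\hat r=n^{-1}\sum_tr_t$. A change of measure and Lemma 1 give $\mathbf Ez_t=1$ and $\tau\mathbf E[z_tr_t]=J(\theta)+\mathcal O(\epsilon^2)$. The remaining error, divided by $\tau$, is

$$e(h)=\frac1n\sum_t\big(z_t\tilde r_t-\mathbf E[z_t\tilde r_t]\big)+(\hat r-\bar r)\Big(1-\frac1n\sum_tz_t\Big),$$

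where $\bar r$ and $\tilde r$ refer to $\pi_{\theta^0}$.

Each factor of $z_t$ is $1+\mathcal O(T^{-1/2})$ and has conditional mean one. Each of its fixed conditional moments is thus $1+\mathcal O(1/T)$, so every fixed moment of $z_t$ is bounded. Next,

$$\nabla_hz_t=\frac{z_t}{\lceil\sqrt T\rceil}\sum_{l<T}\nabla_\theta\log\pi_\theta(a_{t-l}|s_{t-l}).$$

These scores are bounded and have conditional means $\mathcal O(T^{-1/2})$ under $\pi_{\theta^0}$. Every fixed moment of $\nabla_hz_t$ is therefore bounded too. Moving the window by one step changes only two factors and two summands, so

$$\|z_1-z_0\|_p+\|\nabla_hz_1-\nabla_hz_0\|_p\le C/\sqrt T.$$

Apply Lemma 2 to $z_t$, to each coordinate of $\nabla_hz_t$, and to the constant weight $1$. Hölder's inequality and (8) then give $\mathbf E\sup_h|e(h)|\le C/\sqrt n$.

For $C\epsilon^2\le\epsilon'\le\epsilon$, we thus obtain uniform accuracy $\epsilon'$ with probability $0.9$ using $\mathcal O(\epsilon'^{-2})$ steps, whatever the earlier history. The pointwise median of $\mathcal O(\log(1/p'))$ repetitions reduces the failure probability to $p'$.

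*Selecting a cube.* We use the median elimination scheme of Even-Dar et al. (2006). In round $i\ge1$, estimate each surviving cube to accuracy $\epsilon_i=(3/4)^i\epsilon/16$, with failure probability $p_i=2^{-i}/100$. Keep the half, rounded up, with the largest estimated maxima. There are $\lceil\log_2K\rceil$ rounds, so every $\epsilon_i$ is in the permitted range.

By Markov's inequality, with probability at least $1-3p_i$, the best surviving cube is estimated accurately and fewer than half of the estimates are inaccurate. On this event, the best surviving value drops by at most $2\epsilon_i$. The total drop is at most $3\epsilon/8$.

Estimate the last cube to accuracy $\epsilon/4$ and return its empirical maximizer. The total loss is below $\epsilon$ with probability at least $0.87$. The number of steps is at most

$$CK\epsilon^{-2}\sum_{i\ge1}i\,(8/9)^i=\mathcal O\big(\epsilon^{-2}\log^{d/2}(1/\epsilon)\big).$$

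**Part (c).** Use (2) with $b=G/(2\sqrt d)$. The mean action is $\mathbf m(\theta)=(\tanh b\theta_i)_{i\le d}$. The score has norm at most $G$, and $F=b^2\operatorname{diag}(1-\mathbf m_i^2)$ is uniformly positive definite on $\Theta$.

In the construction of Section 4.2, take

$$\alpha=\tfrac12,\qquad \beta=0,\qquad T=\lfloor\log(1/\epsilon)/(2\ell)\rfloor,\qquad \zeta=\gamma^T.$$

Then $q=1$. Put $\varrho=2\sqrt{d/T}$, and choose $K\ge cT^{d/2}$ points $\mathbf m^j\in\mathbf m(\Theta)$ at mutual distance at least $5\varrho$. With $\bar a$ the average of the $T$ actions, let

$$g^j=6\epsilon\,\mathbf 1\{\|\bar a-\mathbf m^j\|\le\varrho\}.$$

Here $\delta=\mathcal O(\sqrt\epsilon)$. By Lemma 6(b), uniformly in $\theta$,

$$J^j(\theta)=\frac\tau2+3\tau\epsilon\Pr\nolimits_\theta\big(\|\bar a-\mathbf m^j\|\le\varrho\big)+o(\epsilon).$$

By Chebyshev's inequality, this probability is at least $3/4$ when $\mathbf m(\theta)=\mathbf m^j$. It is at most $1/4$ when $\|\mathbf m(\theta)-\mathbf m^j\|>2\varrho$. Success in instance $j$ therefore requires the event $E_j=\{\|\mathbf m(\hat\theta)-\mathbf m^j\|\le2\varrho\}$. These events are disjoint.

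Pass to a reduced learner by Lemma 5. Let $\mathbb P_j$ be its law in instance $j$, and $\mathbb P_0$ its law when $g=0$. The functions $g^j$ have disjoint supports, so Lemma 6(a) and the chain rule give

$$\sum_jKL(\mathbb P_0\|\mathbb P_j)\le C\sum_{t\ge T}\mathbf E_0\sum_j(g_t^j)^2\le CN\epsilon^2.$$

By the Pinsker and Jensen inequalities,

$$0.6\le\frac1K\sum_j\mathbb P_j(E_j)\le\frac1K+\sqrt{\frac{CN\epsilon^2}{K}}.$$

Hence $N\ge cK\epsilon^{-2}=\Omega(\epsilon^{-2}\log^{d/2}(1/\epsilon))$. ∎
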